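# When Fault Dictionaries Determine a Linear Time-Invariant System: A Subspace Rigidity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace classifiers for fault isolation attach one subspace of the residual space to each actuator and sensor. We ask what these subspaces reveal about the plant when they are known exactly, but without bases and in unknown residual coordinates. For almost every minimal linear plant, the answer is all or nothing. Suppose there are at least two inputs, two outputs and five channels in total, and the horizon is at least 15 times the observability index. Then the subspaces determine the transfer matrix up to channel gains and one Möbius change of the frequency variable. For all other channel counts and long horizons, almost all plants of a given order produce the same arrangement. Under three explicit conditions and a horizon of at least three times the order, we also find all plants that share the arrangement of a given one. In that setting, two consecutive residuals of a sufficiently rich unknown fault remove the Möbius ambiguity.

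## I. INTRODUCTION

A fault isolation (FI) scheme must name the component responsible for abnormal behavior. To do so, it has to store some knowledge of the plant. Since its output is only a label, one may expect that much less than a model is stored.

Nullspace, or parity-space, filters [2] map a window of input-output samples to a residual, and can be computed from healthy data [3], [4]. Sheikhi, Gleizer, Mohajerin Esfahani and Keviczky [1] attach a *fault dictionary* to each actuator and sensor, and classify a residual by its angles to the ranges of these dictionaries. They express the dimension of the intersection of two ranges through numbers of transmission zeros. For a long enough window, the filter is itself a model. The classifier, however, uses only the ranges. These carry no time ordering, and they lie in a space whose coordinates are arbitrary. Does this arrangement of subspaces contain more than a few zero counts?

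We have not found this question in the literature. The nearest identifiability result for faults [5] recovers fault matrices, up to an equivalence, from time-ordered data. The passage between an arrangement and its space of linear relations goes back to Gelfand and MacPherson [6], and the view of a plant as a curve of subspaces to Martin and Hermann [7]. Our strategy is to recognize a hidden rational curve as the locus where a linear system drops rank. It is modeled on Torelli theorems for vector bundles [8], [9]. The recovery of a Reed–Solomon code from a scrambled generator matrix [10] has a similar Möbius ambiguity. There each scrambled coordinate is a single evaluation, whereas here an entire time window is scrambled.

**Contributions**: Under three explicit assumptions, and for horizons of at least three times the order, we determine all plants with the same arrangement as a given plant (Theorem III.3). Only the channel gains, one Möbius map and the locations of single-channel zeros are lost. For almost all plants we prove a dichotomy in the numbers of inputs and outputs (Theorem IV.3). In its positive case, the horizon is optimal within a factor of 15, uniformly in all dimensions. All results are noise-free.

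**Notation**. Range and nullspace are written $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and $\bar{\mathbb C}=\mathbb C\cup\{\infty\}$. Real subspaces are identified with their complexifications. The graph of a matrix $\Gamma$ is $\operatorname{gr}\Gamma=\{(u,\Gamma u)\}$. A polynomial $b=\sum_t b_tz^t$ acts on a window $\mathbf f=(f_0,f_1,\dots)$ by $\langle b,\mathbf f\rangle=\sum_t b_tf_t$. For a row of polynomials and a tuple of windows, the pairings are added. The *exponential window* $\epsilon(w)=(1,w,w^2,\dots)^\top$ has the length required by the context, so $\langle b,\epsilon(w)\rangle=b(w)$. We let $\epsilon(\infty)$ be the last unit vector, and $\sigma$ the forward shift. A *Möbius map* is $\mu=\alpha/\beta$, where $\alpha,\beta$ are linearly independent real polynomials of degree at most one.

## II. FAULT SUBSPACES

### A. System

A *plant* is a minimal real system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k$$
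with $n$ states, $m$ inputs and $p$ outputs, whose transfer matrix $G$ has no zero column. Its *channels* $c$ are the actuators $\mathrm a_1,\dots,\mathrm a_m$ and the sensors $\mathrm s_1,\dots,\mathrm s_p$. The observability indices $\nu_1\ge\dots\ge\nu_p\ge0$ sum to $n$, and $n_{\rm o}:=\nu_1$.

Let $\mathcal O_L$ be the observability matrix and $\mathcal T_L$ the Toeplitz matrix of Markov parameters over a horizon $L$. The healthy windows form the space
$$\mathcal B_L=\mathcal R\begin{bmatrix}I&0\\ \mathcal T_L&\mathcal O_L\end{bmatrix}.$$
A nullspace filter is a full-row-rank matrix $\mathcal K_L=[\mathcal K^u_L\ \ \mathcal K^y_L]$ with nullspace $\mathcal B_L$. The dictionary $\mathcal D^c_L$ of [1] maps a fault window in channel $c$ to its residual. It consists of the $L$ columns of $\mathcal K^y_L\mathcal T_L$ (for an actuator) or of $\mathcal K_L^y$ (for a sensor) that belong to $c$. Since $\mathcal K^u_L=-\mathcal K^y_L\mathcal T_L$, it is, up to sign, the block of $\mathcal K_L$ acting on channel $c$. We call $\mathcal V^c_L=\mathcal R(\mathcal D^c_L)$ a *fault subspace*.

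**Definition II.1** (Equivalence). Two plants $G,\tilde G$ with the same $m$ and $p$ are *$L$-equivalent* if an invertible matrix $T$ satisfies $T\tilde{\mathcal V}^c_L=\mathcal V^c_L$ for every channel $c$.

Thus, with suitable filters, equivalent plants have identical classifiers. It makes no difference whether $T$ is real or complex. Indeed, the matrices that map each $\tilde{\mathcal V}^c_L$ into $\mathcal V^c_L$ form a linear space with a real basis. If the determinant is nonzero at a complex point of this space, it is nonzero at a real one.

**Lemma II.1.** Let $K=[K^c]_c$ and $\tilde K=[\tilde K^c]_c$ have full row rank and matching block widths. An invertible $T$ with $T\mathcal R(\tilde K^c)=\mathcal R(K^c)$ for all $c$ exists if and only if there are invertible $S_c$ with $\operatorname{diag}(S_c)\mathcal N(\tilde K)=\mathcal N(K)$. Given $T$, one can choose the $S_c$ so that $T\tilde K^c=K^cS_c$.

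*Proof.* ($\Rightarrow$) The matrices $T\tilde K^c$ and $K^c$ have equal sizes and ranges, so they differ by an invertible right factor. ($\Leftarrow$) The full-row-rank matrices $\tilde K$ and $K\operatorname{diag}(S_c)$ have equal nullspaces, so they differ by an invertible left factor. $\square$

Our question can therefore also be read as follows: is a plant hidden if each channel of its Hankel data is multiplied by its own unknown invertible matrix?

### B. Polynomial description

Call a polynomial matrix $Q$ *graded*, with row weights $\nu_i\ge0$ and column weights $\zeta^c\ge0$, if $\deg Q_{ic}\le\nu_i-\zeta^c$. Let $Q(\infty)$ collect the coefficients of $z^{\nu_i-\zeta^c}$. A polynomial row $g$ is *admissible* if $\deg g_i\le L-1-\nu_i$ for all $i$. For $L>\max_c\zeta^c$, put $k_c=L-1-\zeta^c$ and
$$\mathcal Z(Q)=\Big\{\mathbf f\in\bigoplus_c\mathbb C^{k_c+1}:\ \langle gQ,\mathbf f\rangle=0\text{ for all admissible }g\Big\}.$$

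Take a left coprime, row-reduced description $R(\sigma)(u,y)=0$ of the plant [11]. Its row weights are the observability indices, its column weights are zero, and $R(w)$ has rank $p$ for all $w\in\bar{\mathbb C}$. Write its columns as $R_c=h_cP_c$, where $h_c$ is the monic greatest common divisor of the entries of $R_c$. Set
$$\zeta^c=\min_i(\nu_i-\deg P_{ic}).$$
With these column weights, $P=[P_u\ \ P_y]$ is graded. At every $w\in\bar{\mathbb C}$, the matrix $P(w)$ has rank $p$ and no zero column. The *reduced transfer matrix* is
$$G^\circ=-P_y^{-1}P_u,\qquad G^\circ_{ij}=h_{\mathrm s_i}G_{ij}/h_{\mathrm a_j}.$$

If $z$ ranges over any infinite set of non-poles, then
$$\mathcal Z(P)=\operatorname{span}\{(v_c\,\epsilon(z))_c:\ v\in\operatorname{gr}G^\circ(z)\}.\tag{1}$$
Indeed, a row $b$ with $\deg b_c\le k_c$ annihilates the right-hand side exactly when $b=gP$ for a rational $g$. The full row rank of $P$ on $\bar{\mathbb C}$ forces such a $g$ to be admissible. Likewise, $\mathcal B_L=\mathcal Z(R)$ is given by (1) with $G$ in place of $G^\circ$.

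Let $g$ run through a real basis of the admissible rows. The coefficient vectors of $gR$ form a filter $\mathcal K_L$. Those of $gP$ form a full-row-rank matrix $[\mathcal P^c]_c$ with nullspace $\mathcal Z(P)$. Since $h_c(\sigma):\mathbb R^L\to\mathbb R^{k_c+1}$ is onto,
$$\mathcal D^c_L=\pm\mathcal P^ch_c(\sigma),\qquad \mathcal V^c_L=\mathcal R(\mathcal P^c).\tag{2}$$

**Lemma II.2.** Let $Q$ be graded, let $Q(\infty)$ have full column rank, and let $\delta$ be the degree of the greatest common divisor of the maximal minors of $Q$. Suppose that the left nullspace of $Q$ over $\mathbb C(z)$ is spanned by vectors each supported on rows of total weight at most $L$. Then $\dim\mathcal Z(Q)\le\delta$.

*Proof.* The degree of a minor is at most the total weight of its rows. Applying Cramer's rule to minimal dependent sets of rows, we obtain polynomial rows $\kappa^j$ that span the left nullspace and satisfy $\deg\kappa^j_i\le L-\nu_i$.

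Suppose that $b=gQ$, with $g$ polynomial and $\deg b_c\le k_c$. Inverting a square submatrix that is invertible at $\infty$ gives a rational $g'$ with $g'Q=b$ and $g'_i=O(z^{L-1-\nu_i})$. Write $g-g'=\sum_j(\gamma_j^++\gamma_j^-)\kappa^j$, with $\gamma_j^+$ polynomial and $\gamma_j^-$ strictly proper. Then
$$g'':=g-\sum_j\gamma_j^+\kappa^j=g'+\sum_j\gamma_j^-\kappa^j$$
is admissible, and $g''Q=b$.

The dual of $\mathcal Z(Q)$ is the space of rows with $\deg b_c\le k_c$, modulo the admissible multiples of $Q$. We have shown that it embeds in the space of all polynomial rows, modulo all polynomial multiples of $Q$. By the Smith form, the latter has dimension $\delta$. $\square$

For $L>n$, the lemma with $Q=P_c$ shows that $\mathcal P^c$ is injective. Hence
$$\dim\mathcal V^c_L=L-\zeta^c.\tag{3}$$
So $\zeta^c$ is the nullity of the dictionary, which [1] identifies with the number of finite and infinite zeros of channel $c$.

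## III. RECOVERY OF THE PLANT

For a matrix $\Gamma$ without zero entries, let $\chi(\Gamma)$ be the vector of all *interaction quotients*
$$\frac{\Gamma_{ij}\Gamma_{kl}}{\Gamma_{il}\Gamma_{kj}},\qquad i\ne k,\ j\ne l,$$
familiar from process control [12]. Two such matrices have the same $\chi$ exactly when they differ by row and column scalings. We abbreviate $\chi(z)=\chi(G(z))=\chi(G^\circ(z))$.

**Assumption III.1** (Left invertibility). No square minor of $G$ vanishes identically. Equivalently, any $p$ columns of $P$ are independent over $\mathbb C(z)$.

**Assumption III.2** (No blocked channel). For every $w\in\bar{\mathbb C}$, the space $\mathcal N(P(w))$ lies in no coordinate hyperplane.

**Assumption III.3** (Interaction determines frequency). The variable $z$ is a rational function of the entries of $\chi(z)$.

The last assumption forces $m,p\ge2$ and $n\ge1$. It also gives a finite set $E\subset\bar{\mathbb C}$, containing $\infty$, outside which $\chi$ is finite, injective, and has nonzero derivative. Put
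$$L^\star=n+2(\nu_1+\nu_2)\le3n.$$
For $L\ge L^\star$ we have $L>n$. We also have $k_c\ge1$, because $\zeta^c\le\nu_1$.

### A. Exponential faults

The first step is to recognize exponential windows without using their time ordering. Let $\Gamma\in\mathbb C^{p\times m}$ have no zero minor, and let $v^j=(e_j,\Gamma e_j)$. Let $Q_\Gamma$ be the graded matrix obtained by stacking the $m$ blocks $P\operatorname{diag}(v^j)$. Thus
$$\mathbf f\in\mathcal Z(Q_\Gamma)\iff\sum_c v_c\,\mathcal P^c\mathbf f_c=0\ \text{ for all }v\in\operatorname{gr}\Gamma.\tag{4}$$
The right-hand side prescribes linear relations among residuals, one from each fault subspace. It is therefore unaffected by a change of residual coordinates.

**Proposition III.1.** Let Assumptions III.1–III.3 hold, let $L\ge L^\star$, and let $\Gamma$ have no zero minor.

(i) For some actuator $c$, the components $\mathbf f_c$ of all $\mathbf f\in\mathcal Z(Q_\Gamma)$ lie in one hyperplane.

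(ii) If $\chi(\Gamma)\notin\chi(E)$ and $0\ne\mathbf f\in\mathcal Z(Q_\Gamma)$, then there are $w\in\mathbb C$ and nonzero scalars $\xi_c$ with
$$\mathbf f_c=\xi_c\,\epsilon(w),\qquad \xi_{\mathrm s_i}\Gamma_{ij}=G^\circ_{ij}(w)\,\xi_{\mathrm a_j}.\tag{5}$$

*Proof.* (Rank drops): Suppose that $Q_\Gamma(w)\xi=0$, with $w\in\bar{\mathbb C}$ and $\xi\ne0$. Then
$$\operatorname{diag}(\xi)\operatorname{gr}\Gamma\subseteq\mathcal N(P(w)).$$
Any $m$ coordinates are independent on $\operatorname{gr}\Gamma$. If $\xi$ had at most $m$ nonzero entries, the left side would contain a unit vector, and $P(w)$ would have a zero column. Hence $\xi$ has more than $m$ nonzero entries. Both sides then have dimension $m$, so they are equal. By Assumption III.2, no entry of $\xi$ vanishes.

This holds for every nonzero null vector, so $\mathcal N(Q_\Gamma(w))$ is a line. Moreover, $\mathcal N(P(w))$ is the graph of a rescaling of $\Gamma$. Therefore $P_y(w)$ is invertible and $\chi(w)=\chi(\Gamma)$. At $w=\infty$ we use here that scaling rows and columns by powers of $z$ does not change $\chi$.

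(Row dependencies): Number the inputs so that some quotient formed from columns 1 and 2 is nonconstant. Blocks 1 and 2 of $Q_\Gamma$ involve only the columns $\mathrm a_1,\mathrm a_2,\mathrm s_1,\dots,\mathrm s_p$. A rational null vector on these columns satisfies $\xi_{\mathrm s_i}\Gamma_{ij}=G^\circ_{ij}\xi_{\mathrm a_j}$ for $j=1,2$. If it were nonzero, all its entries would be nonzero, and that quotient would be constant. So the two blocks have rank $p+2$.

Select the $p$ rows of block 1, which are independent, and two rows of block 2 that complete a basis. Each block $j\ge3$ involves one further column, $\mathrm a_j$. Select one of its rows that is nonzero in this column. The $m+p$ selected rows are independent. Every other row is a combination of the first $p+2$ selected rows and, if it lies in a block $j\ge3$, the selected row of that block. These dependencies span the left nullspace, and each involves total weight at most $L^\star$.

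(Part (i)): Take the adjugate of the square matrix formed by the first $p+2$ selected rows on their $p+2$ columns. One of its rows gives $g$ with $gQ_\Gamma=Fe_{\mathrm a_1}^\top$, where $F$ is a nonzero polynomial. Since $\deg g_i\le n+\nu_1+\nu_2-\nu_i$, this $g$ is admissible. Hence $\langle F,\mathbf f_{\mathrm a_1}\rangle=0$ on $\mathcal Z(Q_\Gamma)$.

(Part (ii)): By the first step, $Q_\Gamma$ loses rank at no point of $E$ and at no more than one other point. Lemma II.2 applies. It gives $\delta\ge1$, so such a point $w$ exists.

Suppose that $\delta\ge2$. The nullity at $w$ is one, so the Smith form provides a polynomial vector $\xi(z)$ with $\xi(w)\ne0$ and $Q_\Gamma(z)\xi(z)=O((z-w)^2)$. Since $P_y(w)$ is invertible and all $\xi_c(w)$ are nonzero,
$$G^\circ_{ij}(z)=\Gamma_{ij}\,\xi_{\mathrm s_i}(z)/\xi_{\mathrm a_j}(z)+O((z-w)^2).$$
Then $\chi'(w)=0$, contradicting $w\notin E$. Hence $\delta=1$, and $\mathcal Z(Q_\Gamma)$ is spanned by its element $(\xi_c\epsilon(w))_c$, where $\xi$ spans $\mathcal N(Q_\Gamma(w))$. This proves (5). $\square$

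**Lemma III.2.** Let $S$ be a real invertible matrix of size $k+1\ge2$. Suppose that, for infinitely many $z$, the vector $S\epsilon(z)$ is a multiple of some $\epsilon(w)$ with $w\in\mathbb C$. Then
$$S\epsilon(z)=d\,\beta(z)^k\epsilon(\mu(z))\tag{6}$$
for a Möbius map $\mu=\alpha/\beta$ and a real $d\ne0$. Conversely, (6) always defines an invertible matrix.

*Proof.* The entries $b_0,\dots,b_k$ of $S\epsilon(z)$ are a basis of the polynomials of degree at most $k$, and $b_t=b_0(b_1/b_0)^t$. Write the nonconstant function $b_1/b_0$ as $\alpha/\beta$ in lowest terms. Since $b_k$ is a polynomial, $b_0=d\beta^k$ for a polynomial $d$. Then $b_t=d\alpha^t\beta^{k-t}$, so
$$\deg d+k\max(\deg\alpha,\deg\beta)\le k.$$
Thus $d$ is constant and $\alpha/\beta$ is a Möbius map. Conversely, the polynomials $\alpha^t\beta^{k-t}$ always form a basis. $\square$

### B. The equivalence class of a plant

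In the following theorem, nothing is assumed about the order or the zeros of the competing plant $\tilde G$.

**Theorem III.3.** Let $G$ satisfy Assumptions III.1–III.3, and let $L\ge L^\star$. A plant $\tilde G$ is $L$-equivalent to $G$ if and only if it has the same $n$, the same numbers $\zeta^c$, and
$$\tilde G^\circ_{ij}(z)=\frac{d_{\mathrm a_j}}{d_{\mathrm s_i}}\;\beta(z)^{\zeta^{\mathrm s_i}-\zeta^{\mathrm a_j}}\;G^\circ_{ij}(\mu(z))\tag{7}$$
for one Möbius map $\mu=\alpha/\beta$ and nonzero real constants $d_c$.

*Proof.* ($\Leftarrow$) Define $S_c$ by (6) with $d=d_c$ and $k=k_c$. By (1) and (7), $\operatorname{diag}(S_c)$ maps $\mathcal Z(\tilde P)$ onto $\mathcal Z(P)$. Apply Lemma II.1 and (2).

($\Rightarrow$) The residual spaces have equal dimensions, so $\operatorname{rank}\tilde{\mathcal O}_L=n<L$. Observability gives $\min(L,\tilde n)\le\operatorname{rank}\tilde{\mathcal O}_L\le\tilde n$, whence $\tilde n=n$. By (3), $\tilde\zeta^c=\zeta^c$.

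A set of $p$ fault subspaces fails to span the residual space exactly when a nonzero admissible row annihilates the corresponding columns of $P$. For $L>n$, Cramer's rule shows that this happens exactly when those columns are dependent. The same holds for $\tilde P$, so $\tilde G$ inherits Assumption III.1.

Lemma II.1 gives real invertible matrices $S_c$ with $T\tilde{\mathcal P}^c=\mathcal P^cS_c$. For all but finitely many $z$, the matrix $\Gamma(z):=\tilde G^\circ(z)$ is finite and has no zero minor. For these $z$, (1) and (4) give
$$(S_c\epsilon(z))_c\in\mathcal Z(Q_{\Gamma(z)}).$$

Suppose that $\chi(\Gamma(z))$ were constant. Then $\operatorname{gr}\Gamma(z)=\operatorname{diag}(\eta(z))\operatorname{gr}\Gamma_0$ for a fixed $\Gamma_0$ and nonzero scalars $\eta_c(z)$. Hence $(\eta_c(z)S_c\epsilon(z))_c\in\mathcal Z(Q_{\Gamma_0})$. By Proposition III.1(i), for some $c$ all the vectors $S_c\epsilon(z)$ would lie in one hyperplane. This is impossible, because $S_c$ is invertible.

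It follows that $\chi(\Gamma(z))\notin\chi(E)$ for all but finitely many $z$. Proposition III.1(ii) gives $S_c\epsilon(z)=\xi_c(z)\epsilon(w(z))$, with the same $w(z)$ in every channel. By Lemma III.2, $w(z)=\mu(z)$ and $\xi_c=d_c\beta^{k_c}$. The second identity in (5) is now (7). $\square$

**Remark III.1.** The factors $h_c$ do not enter (7). The arrangement thus records how many zeros a single channel has, but not where they are. If all $\zeta^c$ vanish, (7) becomes
$$\tilde G(z)=\Delta_y\,G(\mu(z))\,\Delta_u,\tag{8}$$
with $\Delta_y,\Delta_u$ constant, diagonal and invertible. The poles and the transmission zeros of all subsystems are then determined up to one common Möbius map.

Very little online information is needed to fix that map.

**Corollary III.4.** In Theorem III.3, let $T$ realize the equivalence. Let $r_0,r_1$ and $\tilde r_0,\tilde r_1$ be consecutive residuals of the two plants, caused by faults $f$ and $\tilde f$ in one channel $c$. Suppose that $T\tilde r_t=r_t$ for $t=0,1$. Let $\phi$ and $\tilde\phi$ be the first $k_c+2$ samples of $h_c(\sigma)f$ and $\tilde h_c(\sigma)\tilde f$. If the Hankel matrix of $\phi$ with three rows has rank three, then $\tilde G^\circ=\Delta_yG^\circ\Delta_u$, and $\tilde\phi$ is a multiple of $\phi$.

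*Proof.* Put $k=k_c$. The matrix $S_c^{-1}$ has the form (6), with a constant $\hat d$ and the map $\mu^{-1}=\hat\alpha/\hat\beta$. Since $\mathcal P^c$ is injective, (2) gives
$$\tilde\phi_{t+j}=\hat d\,\langle z^t\hat\alpha^j\hat\beta^{k-j},\phi\rangle,\qquad t=0,1,\quad 0\le j\le k.$$
Comparing the two expressions for $\tilde\phi_{j+1}$ yields
$$\langle(\hat\alpha-z\hat\beta)\,\hat\alpha^j\hat\beta^{k-1-j},\phi\rangle=0,\qquad 0\le j<k.$$
The polynomials $\hat\alpha^j\hat\beta^{k-1-j}$ span all those of degree below $k$. So the coefficient vector of $\hat\alpha-z\hat\beta$ annihilates the Hankel matrix, and $\hat\alpha=z\hat\beta$. Hence $\mu(z)=z$, $\beta$ is constant, and every $S_c$ is a multiple of the identity. $\square$

## IV. GENERIC PLANTS

Fix $n\ge1$, $m$ and $p$. "Almost all" refers to Lebesgue measure on the quadruples $(A,B,C,D)$.

**Lemma IV.1.** If $m,p\ge2$ and $m+p\ge5$, then almost all plants satisfy Assumptions III.1–III.3 and have $\zeta^c=0$ for all $c$.

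*Proof.* For almost all plants, $A$ has simple eigenvalues, every scalar subsystem $(A,B_j,C_i)$ is minimal, and $D$ has no zero minor. The last property gives Assumption III.1. Varying the entries of $D$ shows that, almost always, distinct entries of $G$ have no common zero.

If $w\in\bar{\mathbb C}$ is not a pole, then $\mathcal N(R(w))=\operatorname{gr}G(w)$, and $G(w)$ has at most one zero entry. Now let $w$ be a pole, with left and right eigenvectors $\ell$ and $x$. The inputs occurring in $\mathcal N(R(w))$ are those with $\ell Bu=0$, and the elements with $u=0$ are the multiples of $(0,Cx)$. Neither $\ell B$ nor $Cx$ has a zero entry. In both cases, $\mathcal N(R(w))$ contains no unit vector and lies in no coordinate hyperplane. Hence all $\zeta^c$ vanish, $P=R$, and Assumption III.2 holds.

Assumption III.3 is invariant under transposition, so let $p\ge3$. Put $\varrho_i=G_{i1}/G_{i2}$, and fix all parameters except the first rows of $C$ and $D$. The quotient $\psi=\varrho_2/\varrho_3$ is nonconstant, since it vanishes at the zeros of $G_{21}$. Choose a value of $\psi$ whose preimages are finite, simple, and neither poles nor zeros of the fixed entries of $G$. For two distinct preimages $w,w'$, equality of $\varrho_1/\varrho_3$ at both points requires
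$$G_{11}(w)G_{12}(w')\varrho_3(w')=G_{11}(w')G_{12}(w)\varrho_3(w).$$
This is a nontrivial polynomial condition on the free parameters. Indeed, $(wI-A)^{-1}B_1\ne(w'I-A)^{-1}B_1$, so complex parameter values can make $G_{11}(w)=0$ and $G_{11}(w')G_{12}(w)\ne0$.

Thus $\varrho_1/\varrho_3$ almost always separates the chosen preimages. By Lüroth's theorem, the interaction quotients generate a field $\mathbb C(\varphi)$ with $\varphi$ rational. The fiber of $\varphi$ through a chosen preimage is then a single simple point, so $\deg\varphi=1$. $\square$

With many sensors, $n_{\rm o}$ is much smaller than $n$, and a filter can use a horizon far below $L^\star$. The next lemma replaces Proposition III.1 in that regime.

**Lemma IV.2.** Let $m\ge2$, $L<3n$ and $(p-9)(L-1)\ge3n$. Almost all plants have the following property. Take two complex trajectories of length $L$, with arbitrary initial states, driven by nonzero inputs on actuator $j$ alone and on actuator $l\ne j$ alone. Suppose that the two output windows are linearly dependent at every sensor. Then all state and input windows of both trajectories are multiples of a single $\epsilon(w)$, with $w\in\bar{\mathbb C}$.

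*Proof.* Fix $j,l$, and fix $(A,B)$ with $(A,B_j)$ and $(A,B_l)$ controllable. Record the trajectories as $(n+2)\times L$ matrices $X,X'$ with columns $(x_t,u_{j,t},u_{l,t})$. Sensor $i$ acts through the row $\mathbf c_i=(C_i,D_{ij},D_{il})$. We count dimensions over $\mathbb C$.

In controller form, $X$ is a fixed injective matrix times an arbitrary $(n+1)\times L$ Hankel matrix, and the same is true of $X'$. These Hankel matrices form a space of dimension $L+n$. For $\rho<\min(L,n+1)$, those of rank at most $\rho$ form a variety of dimension at most $2\rho$, namely the closure of the sums of $\rho$ Hankel matrices of rank one [13, Prop. 9.7].

Put $\tau=1+\lceil n/L\rceil$. Generically, no $\tau+1$ sensors all vanish on a nonzero trajectory of $(A,[B_j\ B_l])$. This is a full-rank condition, so one example proves it. Let two sensors read the inputs, and let the others read $c_0x,\ c_0A^Lx,\ c_0A^{2L}x,\dots$, with $(A,c_0)$ observable. We restrict attention to sensors with this generic property. The hypotheses give
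$$p-\tau>7+\frac{2n}{L-1}.\tag{9}$$

Consider the pencil $\lambda_1X+\lambda_2X'$, with $\lambda$ on the projective line. No member is zero, since the inputs act on different actuators. Each $\mathbf c_i$ annihilates some member, and each member is annihilated by at most $\tau$ sensors. Let $\rho$ be the maximal rank in the pencil, and $\rho-\delta_\lambda$ the rank at $\lambda$. A nonzero minor of size $\rho$ vanishes to order at least $\delta_\lambda$ at $\lambda$, so $\sum_\lambda\delta_\lambda\le\rho$.

The rows that annihilate some member with $\delta_\lambda\le1$ form a set of codimension at least $\rho-1$. Those that annihilate a given member with $\delta_\lambda\ge2$ have codimension $(\rho-1)-(\delta_\lambda-1)$. The losses $\delta_\lambda-1$ sum to at most $\rho-1$, and each is incurred by at most $\tau$ sensors. So the sensor tuples compatible with a given $(X,X')$ have codimension at least $(p-\tau)(\rho-1)$.

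Compatibility is unchanged when $X$ or $X'$ is scaled. Up to these two scalings, the pairs with a given $\rho\ge2$ form a set of dimension at most

- $4\rho-2\le6(\rho-1)$, if $\rho<\min(L,n+1)$;
- $2(L-1)+2n\le\big(2+\tfrac{2n}{L-1}\big)(\rho-1)$, if $\rho\ge L$;
- $2(L-1)+2n<8(\rho-1)$, if $\rho\ge n+1$.

By (9), and because $p-\tau$ is an integer, this dimension is always below $(p-\tau)(\rho-1)$. Hence $\rho\ge2$ occurs only for sensor tuples in a proper algebraic subset, whose real points have measure zero.

If $\rho=1$, then $X$ and $X'$ have rank one and share their column space or their row space. They cannot share their column space, because their input rows have different supports. Finally, the row space of a rank-one Hankel matrix with at least two rows is spanned by some $\epsilon(w)$. $\square$

**Theorem IV.3.** Fix $n\ge1$, $m$ and $p$.

(i) Let $m,p\ge2$ and $m+p\ge5$. For almost every plant $G$, the following holds whenever
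$$L\ge L^\star\quad\text{or}\quad(p-9)(L-1)\ge3n,$$
and in particular whenever $L\ge15\,n_{\rm o}$. The plants that are $L$-equivalent to $G$ are exactly the proper transfer matrices of the form (8).

(ii) Let $m=1$, or $p=1$, or $m=p=2$. For every $L\ge pn$, almost all plants belong to a single $L$-equivalence class.

*Proof.* (Part (i)): If $p\le11$, then $L^\star\le(p+4)n_{\rm o}\le15n_{\rm o}$. If $p\ge12$ and $L\ge15n_{\rm o}$, then $(p-9)(L-1)\ge(p/4)\cdot14n_{\rm o}\ge3n$. So $L\ge15n_{\rm o}$ implies one of the two displayed conditions.

Since $\mathcal B_L$ is spanned by exponential trajectories, Lemmas II.1 and III.2 show that (8) implies equivalence for every $L$. For $L\ge L^\star$, the converse follows from Lemma IV.1 and Theorem III.3.

In the remaining case $L<3n$, so Lemma IV.2 applies. Let $\operatorname{diag}(S_c)\tilde{\mathcal B}_L=\mathcal B_L$, and let $z$ not be a pole of $\tilde G$. For each $j$, the plant $G$ has a trajectory with input $S_{\mathrm a_j}\epsilon(z)$ on actuator $j$ alone and outputs $\tilde G_{ij}(z)S_{\mathrm s_i}\epsilon(z)$. By Lemma IV.2, all these trajectories are exponential, with a common ratio $w$. Since $S_{\mathrm a_j}$ is invertible, $w=\infty$ for at most one $z$. By Lemma III.2, every $S_{\mathrm a_j}$ has the form (6) with a common $\mu$. Consequently,
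$$\tilde G_{ij}(z)\,S_{\mathrm s_i}\epsilon(z)=G_{ij}(\mu(z))\,S_{\mathrm a_j}\epsilon(z)\ne0$$
for all but finitely many $z$. Lemma III.2 now applies to every $S_{\mathrm s_i}$, with the same $\mu$, and (8) follows.

(Part (ii), one output): No nonzero polynomial annihilates the nonzero scalar $R_c$. So every fault subspace is the whole residual space $\mathbb R^{L-n}$.

(Part (ii), one input): Put $M_{\mathrm a_1}=\det(zI-A)$ and $M_{\mathrm s_i}=M_{\mathrm a_1}G_{i1}$. The controller form gives
$$\mathcal B_L=\{(M_c(\sigma)\ell)_c:\ \ell\in\mathbb R^{L+n}\}.$$
For almost all plants, these $p+1$ polynomials have $(p+1)n\le L+n$ distinct roots in total. The nullspace of the surjection $M_c(\sigma)$ is spanned by the exponential windows at the roots of $M_c$. The $p+1$ nullspaces are therefore independent, each of dimension $n$. For two such plants, an invertible $U$ maps one family of nullspaces onto the other. Then $M_c(\sigma)U=S_c\tilde M_c(\sigma)$ with $S_c$ invertible, and Lemma II.1 applies.

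(Part (ii), two inputs and two outputs): We use the classification of quadruples of complex subspaces [14]. Every quadruple is a direct sum of indecomposable ones. In each dimension, there are only finitely many isomorphism classes of indecomposables besides
$$\big(\mathbb C^k\oplus0,\ \ 0\oplus\mathbb C^k,\ \ \operatorname{gr}I,\ \ \operatorname{gr}J\big)\quad\text{in }\mathbb C^k\oplus\mathbb C^k,$$
where $J$ is a Jordan block with eigenvalue other than $0$ and $1$.

Suppose that the four fault subspaces have such a summand. Applying a left eigenvector of $J$ to both halves gives a map from the residual space to $\mathbb C^2$. It sends the fault subspaces onto four distinct lines $\mathbb C\ell_c$. Its composition with $\mathcal K_L$ is the coefficient matrix of a $2\times4$ polynomial matrix $[Y_u\ \ Y_y]$ with $Y_u+Y_yG=0$. The columns of this matrix are $b_c(z)\ell_c$, with $b_c\ne0$. Hence $G=-Y_y^{-1}Y_u$ is a constant matrix scaled by rational diagonal matrices, and its interaction quotient is constant.

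The complex minimal plants with nonzero entries and nonconstant quotient form a nonempty Zariski-open set. We have shown that they fall into finitely many classes. Each class is constructible by Chevalley's theorem, so one of them contains a nonempty Zariski-open set. That class contains almost all real plants. $\square$

**Remark IV.1.** For almost all plants, $n_{\rm o}=\lceil n/p\rceil$, and the residual space is zero when $L<n_{\rm o}$. The horizon $15n_{\rm o}$ in part (i) is therefore optimal within a factor of 15.

## V. EXAMPLES

Both examples can be checked by hand. Consider the first-order plant
$$G_0(z)=\frac1z\begin{bmatrix}1+z&1-z\\1+2z&1-2z\\1+3z&1-3z\end{bmatrix}.$$
A description $R_0$ with row weights $(1,0,0)$ is given by
$$\sigma(2y_1-y_2)=u_1+u_2,\qquad y_2-y_1=u_1-u_2,\qquad y_3-y_2=u_1-u_2.$$

**Scenario 1.** The two static relations involve every channel, so all $\zeta^c$ vanish. The $2\times2$ minors of $zG_0$ are nonzero multiples of $z$, which gives Assumption III.1. For $w\ne0$, the matrix $G_0(w)$ has no zero row. At $w=0$, the nullspace of $R_0$ contains $(1,-1,2,4,6)$. Hence Assumption III.2 holds.

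The quotients $\varrho_1/\varrho_3$ and $\varrho_2/\varrho_3$ have exactly one common zero, $z=1/3$, and it is simple. By Lüroth's theorem, Assumption III.3 holds. Here $L^\star=3$. So five three-dimensional subspaces of $\mathbb R^8$ determine $G_0$ up to (8).

**Scenario 2.** Assumption III.3 cannot be dropped. Let $\varphi=z^2$ and $\tilde\varphi=z^2-z/2$. The plants $G_0(\varphi)$ and $G_0(\tilde\varphi)$ are described by $R_0(\varphi)$ and $R_0(\tilde\varphi)$. Both therefore satisfy Assumptions III.1 and III.2, with all $\zeta^c=0$.

Let $L$ be even. Every polynomial row of degree below $L$ is uniquely $b_0(\varphi)+zb_1(\varphi)$, with $\deg b_0,\deg b_1<L/2$. Since $1$ and $z$ are independent over $\mathbb R(\varphi)$, this row annihilates $\operatorname{gr}G_0(\varphi)$ exactly when $b_0$ and $b_1$ annihilate $\operatorname{gr}G_0$. Replacing $\varphi$ by $\tilde\varphi$ in this expansion is an invertible channelwise map between the two spaces of parity relations. By Lemma II.1, the plants are $L$-equivalent for every even $L$. They are not related by (8), because one has a double pole and the other has two simple poles.

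## VI. CONCLUSIONS

For almost every plant with at least two inputs, two outputs and five channels, the exact fault subspaces at a horizon of $15n_{\rm o}$ contain the whole model, up to channel gains and a Möbius map. For the other channel counts and horizons of at least $pn$, they generically reveal only the order. These are uniqueness results for noise-free subspaces. We have not determined the shortest sufficient horizon, nor how sensitive the recovered plant is to errors in the dictionaries.
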